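\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\muin{\mu_{\mathrm{in}}}
\def\<{\langle} \def\>{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Global Convergence of Mean-Field Training]{Global Convergence of Mean-Field Training:\\ A Backward Characteristic Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A wide shallow network trained by gradient descent behaves like a system of interacting particles. Rotskoff and Vanden-Eijnden argued that this system has a mean-field limit, and that the limit, if it converges at long times, fits the target exactly. We give a short proof of this result for their whole class of initial conditions. The delicate step in earlier arguments follows particles until their weights change sign. We replace it by following a single characteristic backward in time. Like Chizat and Bach, we use a Sard condition, which holds for all smooth units. The original statement omits this condition, and we show by a counterexample that it is false without it.
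\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Neural networks are trained by local descent on a non-convex loss, and yet training usually succeeds when the network is wide. One explanation, proposed in \cite{RV,CB,MMN,SS}, treats the units as particles. As their number grows, their distribution obeys a closed equation, and the loss is a convex function of this distribution. Convexity does not settle the matter, because the equation has many stationary points that are not minimizers. The central result of Rotskoff and Vanden-Eijnden \cite[Propositions 3.4 and 3.5]{RV} is that the dynamics cannot converge to any of these, provided the initial support separates large positive from large negative output weights.

The known arguments have two parts. One shows that a non-optimal limit creates a trap, in which the weights of one sign grow forever. One must then show that the trap contains some mass. The second part is the awkward one, since all the particles near the trap may have weights of the wrong sign, and such particles are repelled.

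In \cite{RV} this part is handled formally, by following particles near an extremum of the limiting potential until their weights change sign. Chizat and Bach \cite[Theorem 3.5]{CB} treat it for bounded initial weights, in a setting that also allows nonsmooth regularization. They propagate the separation property in time and then analyze the particles of the wrong sign. Shorter proofs are available when this difficulty is absent. Bach and Chizat \cite{BC} give one for homogeneous models, in which no sign can change. Petit, Poon, and Peyr\'e \cite{PPP} give one for initial distributions with full support in all the parameters. This excludes, for instance, a start with zero output weights, and they remark that less should suffice. Nguyen and Pham \cite{NP} can dispense with the Sard condition used in these three papers, but assume instead that the velocities of the weights tend to zero uniformly.

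Here we keep the original initial conditions and remove the difficulty.
\begin{enumerate}
\item The inequality that traps positive weights forward in time also traps negative weights backward in time. A characteristic that reaches the trap late, with weight zero, must therefore have started below the initial support. Connectedness of a half-line then puts mass in the trap. The whole long-time argument takes about half a page.
\item We show that the Sard condition, regarded as technical in \cite{CB,PPP}, cannot be removed from the statement of \cite{RV}.
\end{enumerate}
The forward trap is due to \cite{CB}, and our use of connectedness is a shooting argument of a classical kind. We have not found the backward step or the counterexample in the literature. For the mean-field limit we use the standard fixed-point and coupling method \cite{Dob,Szn}, which \cite{PPP} apply to sub-Gaussian initial data.

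\subsection{Problem set-up}

Let $\nu$ be a finite measure on the input space $\Omega$, and let $H=L^2(\Omega,\nu)$, with inner product $\<\cdot,\cdot\>$ and norm $\|\cdot\|$. Let $\hat D$ be a closed smooth $N$-dimensional submanifold of a Euclidean space. A particle is a point $\theta=(c,z)$ of $D=\RR\times\hat D$; we call $c$ its weight. Given a unit $\hat\varphi:\Omega\times\hat D\to\RR$ and a target $f\in H$, put
\[
\varphi(x,\theta)=c\,\hat\varphi(x,z),\qquad
f[\mu]=\int_D\varphi(\cdot,\theta)\,\mu(d\theta),\qquad
\mathcal E[\mu]=\tfrac12\|f-f[\mu]\|^2 .
\]
Training transports an initial distribution $\mu_0$ along the characteristics $\Theta_t=(C_t,Z_t)$ given by
\begin{equation}\label{eq:char}
\dot C_t=g_t(Z_t),\qquad \dot Z_t=C_t\nabla g_t(Z_t),\qquad \Theta_0(\theta)=\theta,
\end{equation}
where
\begin{equation}\label{eq:closure}
\mu_t=(\Theta_t)_\#\mu_0,\qquad f_t=f[\mu_t],\qquad g_t(z)=\<f-f_t,\hat\varphi(\cdot,z)\>.
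\end{equation}
In the notation of \cite{RV}, $g_t=-\hat V(\cdot,[\mu_t])$.

Draw $\theta_1,\theta_2,\dots$ independently from a probability measure $\muin$. If $\mu_0$ is the empirical measure $\mu_0^{(n)}=n^{-1}\sum_{i\le n}\delta_{\theta_i}$, then \eqref{eq:char}--\eqref{eq:closure} is gradient descent for a network of width $n$, whose output we denote by $f^{(n)}_t$. If $\mu_0=\muin$, it is the mean-field equation, and $\mu_t$, $f_t$, $g_t$ refer to this case unless we say otherwise. The question is the following:
\begin{quote}
\it If the mean-field dynamics has a limit, why must a wide network trained for a long time reproduce $f$?
\end{quote}

\subsection{Main results and organization}

The assumptions are listed in Sec.~\ref{sec:ass}. In Sec.~\ref{sec:gd} we prove that $f^{(n)}_t\to f_t$ almost surely, and that $f$ is the only possible weak limit of $f_t$ as $t\to\infty$. It follows that, if $\mu_t\to\mu^*$, then
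\[
\mathcal E[\mu^*]=0\qquad\text{and}\qquad \lim_{t\to\infty}\lim_{n\to\infty}f^{(n)}_t=f .
\]
This is Proposition~\ref{th:main}, the counterpart of \cite[Proposition 3.5]{RV}. The further results of \cite{RV} on fluctuations and on stochastic gradient descent are not discussed here.

Two points of comparison need to be explicit. First, \cite{RV} does not name the topology in which $\mu_t\to\mu^*$. Its argument uses the convergence of $g_t$ to the potential of $\mu^*$, which amounts to $f_t\rightharpoonup f[\mu^*]$ in $H$. This is all that we need to prove optimality. When we speak of convergence of measures we use the Wasserstein distance $W_1$, that is, weak convergence together with convergence of first moments.

Second, we assume more regularity than is printed in \cite{RV}, namely a Lipschitz gradient, which that paper uses tacitly, and the Sard condition. The statement as printed cannot be proved. In the Appendix we construct, for every $k$, a $C^k$ unit that satisfies all the printed hypotheses and for which $\mu_t$ converges in $W_1$ to a measure that is not a minimizer. The proof in Sec.~\ref{sec:gd} does not use the Appendix.

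\section{Assumptions on the learning problem}\label{sec:ass}

We begin with the unit.

\begin{assumption}\label{as:reg}
The unit is measurable in $x$. The functions $\hat\varphi(x,\cdot)$ and $\nabla_z\hat\varphi(x,\cdot)$ are bounded and Lipschitz, uniformly in $x$.
\end{assumption}

\begin{assumption}[Discriminating unit]\label{as:disc}
If $h\in H$ and $\<h,\hat\varphi(\cdot,z)\>=0$ for all $z\in\hat D$, then $h=0$.
\end{assumption}

The next assumption covers every initial distribution allowed in \cite{RV}. An example is $\delta_0\otimes\hat\mu$ with $\supp\hat\mu=\hat D$.

\begin{assumption}\label{as:init}
(i) For some $c_0>0$, every continuous path in $D$ from $\{c<-c_0\}$ to $\{c>c_0\}$ meets $\supp\muin$. (ii) $\int_D e^{b|c|}\,d\muin<\infty$ for every $b>0$.
\end{assumption}

Finally, call $\eta\in\RR$ a regular value of $g\in C^1(\hat D)$ if $\nabla g$ has no zero on the possibly empty set $\{g=\eta\}$.

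\begin{assumption}[Sard condition]\label{as:sard}
For every $h\in H$, the regular values of $z\mapsto\<h,\hat\varphi(\cdot,z)\>$ are dense in $\RR$.
\end{assumption}

By Sard's theorem \cite{Sar}, almost every real number is a regular value of a $C^N$ function on $\hat D$. Assumption~\ref{as:sard} therefore holds whenever $\hat\varphi(x,\cdot)$ is bounded in $C^N(\hat D)$ uniformly in $x$. This includes Gaussian and sigmoid units on a compact input space. We do not need the assumption of \cite{RV} that $f$ is exactly representable.

\section{Training by gradient descent at large width}\label{sec:gd}

\subsection{Characteristics and decay of the loss}

Let $\mu_0$ satisfy Assumption~\ref{as:init}(ii), as every empirical measure does. We solve \eqref{eq:char}--\eqref{eq:closure} for the residual $r_t=f-f_t$. Fix $T>0$ and $R>\|f-f[\mu_0]\|$, and let $P$ be the projection of $H$ onto its closed ball of radius $R$. The letter $K$ denotes constants that may change from line to line.

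For $r\in C([0,T];H)$, let $\Theta^r_t$ solve \eqref{eq:char} with $g_t(z)=\<Pr_t,\hat\varphi(\cdot,z)\>$. Along the characteristic starting at $\theta=(c,z)$, the weight is at most $|c|+K$ in absolute value. In that range the velocity is $K(1+|c|)$-Lipschitz in the particle and in $r_t$. Gr\"onwall's inequality thus gives, for all $x$ and $t\le T$,
\begin{equation}\label{eq:lip}
\big|\varphi(x,\Theta^r_t(\theta))-\varphi(x,\Theta^{\tilde r}_t(\theta))\big|
\le Ke^{K|c|}\int_0^t\|r_s-\tilde r_s\|\,ds .
\end{equation}
The prefactor is $\mu_0$-integrable, so Picard iteration yields a unique solution of
\[
r_t=f-\int_D\varphi(\cdot,\Theta^r_t(\theta))\,\mu_0(d\theta).
\]
Writing $Pr_t=\kappa_tr_t$ with $\kappa_t\in(0,1]$, we get by the chain rule
\[
\frac{d}{dt}\,\tfrac12\|r_t\|^2=-\kappa_t\int_D\big|\nabla_\theta\<r_t,\varphi(\cdot,\theta)\>\big|^2\,\mu_t(d\theta)\le0 .
\]
Hence $\|r_t\|<R$ and the projection never acts. Since $T$ and $R$ can be taken arbitrarily large, \eqref{eq:char}--\eqref{eq:closure} has a unique global solution. Keeping only the derivative in $c$ above, we find that
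\begin{equation}\label{eq:energy}
\frac{d}{dt}\mathcal E[\mu_t]\le-\int_D g_t(Z_t(\theta))^2\,\mu_0(d\theta).
\end{equation}
In particular, $g_t$ and $\nabla g_t$ are bounded and Lipschitz uniformly in $t\ge0$. Characteristics can therefore be followed in both directions of time, and each $\Theta_t$ is a homeomorphism of $D$.

\subsection{Large widths---Law of Large Numbers (LLN)}

By the strong law of large numbers, almost surely $\mu_0^{(n)}\rightharpoonup\muin$ and $\sup_n\int e^{b|c|}d\mu^{(n)}_0<\infty$ for every integer $b$. Fix such a realization. A single radius $R$ then serves for $\muin$ and for all $\mu_0^{(n)}$. Since $\varphi(x,\Theta_t(\theta))$ is continuous in $\theta$ and bounded by $K(1+|c|)$, the sampling error
\[
\Delta^{(n)}_t(x)=\int_D\varphi(x,\Theta_t(\theta))\,(\mu^{(n)}_0-\muin)(d\theta)
\]
tends to zero pointwise and boundedly on $[0,T]\times\Omega$. Integrating \eqref{eq:lip} against $\mu_0^{(n)}$ gives
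\[
|f^{(n)}_t(x)-f_t(x)|\le|\Delta^{(n)}_t(x)|+K\int_0^t\|f^{(n)}_s-f_s\|\,ds,
\]
with $K$ independent of $n$. Take norms in $H$. By Gr\"onwall's inequality and dominated convergence, the integral on the right tends to zero, and hence so does the left-hand side. This proves:

\begin{proposition}[LLN]\label{th:lln}
Under Assumptions~\ref{as:reg} and~\ref{as:init}(ii), almost surely, for every $t\ge0$, we have $f_t^{(n)}\to f_t$ pointwise and in $H$.
\end{proposition}

\subsection{Long times---optimality of the limit}\label{sec:long}

Suppose that $f_t\rightharpoonup f^*$ in $H$, and put $g(z)=\<f-f^*,\hat\varphi(\cdot,z)\>$. Then $g_t\to g$ pointwise, and so in $C^1(\hat D)$ by the Arzel\`a--Ascoli theorem. We claim that $g=0$.

If not, we may assume that $g(z_*)>0$ for some $z_*$, since reversing the signs of $c$ and $f$ reverses that of $g$. Choose a regular value $\eta\in(0,g(z_*))$. By compactness there is a time $T$ such that, for all $s\ge T$,
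\begin{equation}\label{eq:barrier}
g_s\ge\eta/2\ \text{ on }\{g\ge\eta\},\qquad
\nabla g\cdot\nabla g_s>0\ \text{ on }\{g=\eta\}.
\end{equation}
Thus, after time $T$, the weight of a characteristic increases while $g(Z_s)\ge\eta$. Moreover, whenever $g(Z_s)=\eta$, the derivative $\frac{d}{ds}g(Z_s)=C_s\,\nabla g\cdot\nabla g_s$ has the sign of $C_s$. If $t\ge T$ and $g(Z_t)>\eta$, it follows that
\begin{align}
C_t\ge0\quad&\Longrightarrow\quad g(Z_s)>\eta\ \text{ for all } s\ge t,\label{eq:fwd}\\
C_t\le0\quad&\Longrightarrow\quad g(Z_s)>\eta\ \text{ for all } s\in[T,t].\label{eq:bwd}
\end{align}
Indeed, if \eqref{eq:fwd} failed, then at the first time $s>t$ with $g(Z_s)=\eta$ we would have $C_s>0$. The derivative of $g(Z_s)$ would be positive there, although the level is reached from above. If \eqref{eq:bwd} failed, then at the last time $s<t$ with $g(Z_s)=\eta$ we would have $C_s<0$. The derivative would be negative there, although the level is left upward.

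Let $M=\sup_{s,z}|g_s(z)|$, and fix $t$ with $\eta(t-T)/2>c_0+MT$. Pull the half-line above $z_*$ back to time zero:
\[
\theta(u)=\Theta_t^{-1}(u,z_*),\qquad u\ge0 .
\]
By \eqref{eq:bwd} and \eqref{eq:barrier}, the characteristic that ends at $(0,z_*)$ gains weight at rate at least $\eta/2$ throughout $[T,t]$. The weight of $\theta(0)$ is therefore at most $MT-\eta(t-T)/2<-c_0$, and by continuity the weight of $\theta(u)$ is below $-c_0$ for small $u>0$. For large $u$ it is at least $u-Mt>c_0$. By Assumption~\ref{as:init}(i), $\theta(u)\in\supp\muin$ for some $u>0$.

This point belongs to the open set
\[
U=\{\theta: C_t(\theta)>0,\ g(Z_t(\theta))>\eta\},
\]
so $\muin(U)>0$. Now \eqref{eq:fwd}, \eqref{eq:barrier} and \eqref{eq:energy} give
\[
\frac{d}{ds}\mathcal E[\mu_s]\le-\frac{\eta^2}{4}\,\muin(U)\qquad\text{for all } s\ge t,
\]
which is impossible because $\mathcal E\ge0$. Hence $g=0$, and $f^*=f$ by Assumption~\ref{as:disc}. We have proved:

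\begin{proposition}[Global convergence]\label{th:glob}
Under Assumptions~\ref{as:reg}--\ref{as:sard}, if $f_t$ converges weakly in $H$ as $t\to\infty$, then its limit is $f$. In particular, if $f_t\rightharpoonup f[\mu^*]$, then $\mathcal E[\mu^*]=0$.
\end{proposition}

Now suppose that $\mu_t\to\mu^*$ in $W_1$. Since $\varphi(x,\cdot)$ is continuous and $|\varphi|\le K|c|$, we have $f_t\to f[\mu^*]$ pointwise and boundedly, hence in $H$, and Proposition~\ref{th:glob} applies. The limits can also be taken in the other order. The loss decreases at every width, so by Proposition~\ref{th:lln}
\[
\limsup_{n\to\infty}\lim_{t\to\infty}\|f^{(n)}_t-f\|\le\lim_{n\to\infty}\|f_s^{(n)}-f\|=\|f_s-f\|
\]
for each $s$, and we may let $s\to\infty$. Altogether:

\begin{proposition}[LLN and global convergence]\label{th:main}
Let Assumptions~\ref{as:reg}--\ref{as:sard} hold. Almost surely, $f^{(n)}_t\to f_t$ pointwise for every $t\ge0$. If $\mu_t\to\mu^*$ in $W_1$, then $\mu^*$ is a global minimizer of $\mathcal E$ and
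\[
\lim_{t\to\infty}f_t=f[\mu^*]=f\qquad\text{$\nu$-a.e. and in $H$}.
\]
In that case we also have $\lim_{n\to\infty}\lim_{t\to\infty}\|f^{(n)}_t-f\|=0$ almost surely.
\end{proposition}

\section{Concluding remarks}

The long-time argument rests on the single estimate \eqref{eq:barrier}, read in both directions of time. Separation is used once, at time zero, and no particle has to be kept near a critical point while its weight changes sign. Because the contradiction comes from the decay of the loss, only the outputs $f_t$ need to converge, and no tightness of the parameters is required.

As in \cite{RV,CB,PPP}, the existence of a limit remains a hypothesis. The counterexample below concerns convergence in $W_1$. This suits \cite{RV}, where a finite second moment of $\mu^*$ is an additional hypothesis, introduced later for the study of fluctuations. We do not decide whether the Sard condition is also needed under the stronger hypothesis of convergence in $W_2$.

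\appendix

\section{Training without the Sard condition}

Fix an integer $k\ge2$. We construct a $C^k$ example in which $g_t$ tends to a nonzero function $A$, all of whose values are critical. Particles are introduced one after another. Each one that would gain weight forever is dragged, by very small forces, along a curve of critical points of $A$ into the region where $A=0$. The forces are supplied by auxiliary particles that act on widely separated time scales.

We may work with any finite total mass $m$, since replacing $(\mu_0,\hat\varphi,f)$ by $(\mu_0/m,\sqrt m\,\hat\varphi,f/\sqrt m)$ leaves $g_t$ unchanged. We write $\hat\varphi(z)$ for $\hat\varphi(\cdot,z)$, and $|\psi|_k$ for the supremum over $(x,z)$ of the $z$-derivatives of $\psi$ of order at most $k$.

Let $\Omega$ be the circle with its uniform probability measure. By the Rudin--Shapiro theorem \cite{Rud}, there are signs $\sigma_j$ such that $|\sum_{j=1}^J\sigma_je^{ijx}|\le K\sqrt J$ for all $J$ and $x$. The orthonormal basis $e_0=1$, $e_{2j-1}=\sqrt2\sigma_j\cos jx$, $e_{2j}=\sqrt2\sigma_j\sin jx$ therefore satisfies
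\begin{equation}\label{eq:RS}
\sup_x|e_j|\le\sqrt2,\qquad \sup_x|e_1+\dots+e_j|\le K\sqrt j .
\end{equation}

\subsection{The limiting potential}

We adapt Whitney's example \cite{Whi35}, using the construction by Assouad's embedding due to Haj\l asz \cite{Haj}. Put $q=4k+7$.

\begin{lemma}\label{lem:A}
For some $N\ge q$ there are a function $A\in C^{q-1}(\RR^N;[0,1])$ and a $1/q$-H\"older curve $\Gamma$ from $0$ to the sphere $|z|=3$ such that $A=1$ near $0$, $A=0$ for $|z|\ge2$, and
\[
z\cdot\nabla A(z)\le0,\qquad|\nabla A(z)|\le K\dist(z,\Gamma)^{q-2}.
\]
\end{lemma}

\begin{proof}
Assouad's theorem \cite{Ass} provides a map $W$ from $[0,1]$ to a Euclidean space with $|W(s)-W(s')|$ comparable to $|s-s'|^{1/q}$. After an inverse stereographic projection, we may assume that its image lies in the unit sphere of $\RR^N$, with $N\ge q$. The function $G(W(s))=s$ satisfies $|G(z)-G(z')|\le K|z-z'|^q$ on this arc. By Whitney's extension theorem \cite{Whi34}, such a function has a $C^{q-1}$ extension to $\RR^N$ whose derivatives of orders $1,\dots,q-1$ vanish on the arc.

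Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $G_0=2+\max_{|z|=1}|G|$, set $A(0)=1$ and
\[
A(z)=\chi\big(G(z/|z|)+G_0(1-|z|)^q\big).
\]
This function equals $1$ near $0$, vanishes for $|z|\ge2$, and is nonincreasing along rays because $q$ is odd. Let $\Gamma$ consist of the segment $[0,W(1)]$, the arc, and the segment $[W(0),3W(0)]$. The derivatives of $A$ of orders $1,\dots,q-1$ vanish on the arc because those of the inner function do. They vanish on the segments because those of $\chi$ do. Taylor's formula gives the last bound.
\end{proof}

We regard $A$ as a function on the flat torus $\hat D=(\RR/10\mathbb Z)^N$. Write $B_R$ for the open ball of radius $R$ about $0$, and put $\mathcal O=\hat D\setminus\overline{B_2}$.

\subsection{Finite systems}

A \emph{finite system} consists of a $C^k$ unit and a target with values in $\operatorname{span}(e_0,\dots,e_d)$, whose $e_0$-components are $A$ and $1$ respectively, together with finitely many particles of masses $m_i\ge0$ and initial weights zero. A particle of mass zero follows \eqref{eq:char} without affecting the others. We call the system \emph{settled} if each particle converges to a point $(c_i^*,z_i^*)\in\RR\times\mathcal O$, and the vectors $\hat\varphi(z_i^*)$ with $m_i>0$ span the same space as $e_1,\dots,e_d$. Let $r'_t$ be the component of $f-f_t$ orthogonal to $e_0$.

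\begin{lemma}\label{lem:stab}
Given a settled system and $\eps>0$, there are $\delta,\lambda>0$ with the following property. Change the masses by at most $\delta$, keeping them nonnegative, and place the particles at some time $T$ within $\delta$ of their limits. Then they remain within $\eps$ of these limits, the system settles again, and $\|r'_t\|\le e^{-\lambda(t-T)}\|r'_T\|$ for $t\ge T$.
\end{lemma}

\begin{proof}
Near the limiting configuration all the particles lie in $\mathcal O$, where $A$ vanishes. Hence $f-f_t=e_0+r'_t$, and their speeds are at most $K\|r'_t\|$. By \eqref{eq:energy} and the spanning condition, which is open,
\[
\frac{d}{dt}\,\tfrac12\|r'_t\|^2\le-\sum_im_i\<r'_t,\hat\varphi(z_i)\>^2\le-\lambda\|r'_t\|^2 .
\]
Applied to the original solution, this shows that $r'=0$ at its limit. For the modified solution we then have $\|r'_T\|=O(\delta)$, so each particle travels a total distance $O(\delta)$.
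\end{proof}

\subsection{Adding a particle}

\begin{lemma}\label{lem:add}
Consider a settled system whose unit vanishes on an open ball $B$ disjoint from $B_3$. Let $y\in\hat D$ and $\eps\in(0,1)$. One can obtain a larger settled system by adding a function $\psi$ to the unit, a function $h$ to the target, and finitely many particles of positive mass, one of which starts at $(0,y)$, in such a way that:
\begin{enumerate}
\item $\psi$ takes values in $\operatorname{span}(e_{d+1},\dots,e_{d+L})$ for some $L\ge1$, and its values on $B$ span this space;
\item $\psi$ is supported in $B_3\cup B$, $|\psi|_k\le\eps$, and $h=\psi(0)+\eps\psi(w_0)$ for some $w_0\in B$;
\item at all times, the old trajectories are changed by at most $2\eps$, and the new particles satisfy $\sum_i m_i(1+|c_i(t)|)\le3\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a massless probe.} Add a particle $(C_t,Z_t)$ of mass zero starting at $(0,y)$. We have $|C_t|\le Kt$, and $g_t=A+O(e^{-\lambda t})$ in $C^1$ by Lemma~\ref{lem:stab}. The speed of the probe is thus $O((1+t)e^{-\lambda t})$ while it is in $\mathcal O$. Consequently, either it converges to a point of $\RR\times\mathcal O$, or $\limsup|Z_t|\le2$. In the first case we count it among the old particles and disregard the statements about its motion below.

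Choose $a\in(0,1/4)$ and shrink $B$ so that no old particle has its limit in the closure of $B_{2+4a}\cup B$. The function $\psi$ will be supported in $B_{2+4a}\cup B$, and the new particles other than the probe will stay in $B$, where they contribute nothing to the old coordinates. Whatever their masses, the residual is bounded by the norm of the target, so the new coordinates contribute $O(|\psi|_k)$ to $g_t$ in $C^2$.

By Lemma~\ref{lem:stab} and continuous dependence on $[0,T]$, we can therefore fix a large $T$ such that the following holds whenever $|\psi|_k$ is small enough. The old trajectories change by at most $\eps$. After time $T$ they avoid $\supp\psi$, obey the old equations, and settle. For $t\ge T$ the old coordinates contribute $A+E_t$ to $g_t$, and
\begin{equation}\label{eq:err}
\|E_t\|_{C^1}\le Ke^{-\lambda t},\qquad
\int_T^\infty(1+|C_t|)\|E_t\|_{C^1}\,dt<\frac a2,\qquad|Z_T|<2+a .
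\end{equation}
Fix $K_0$, independent of $\psi$, with $|C_T|\le K_0-1$, and put $\Lambda=9+6K_0^2/a$.

\smallskip
\emph{Step 2: the new coordinates.} Let $\rho>0$ be small; constants in this step do not depend on it. Follow $\Gamma$ from $0$ until it first meets $|z|=2+a$, and take a maximal $\rho$-separated subset of this piece that contains both endpoints. By connectedness, this subset contains distinct points $p_2,\dots,p_{L-1}$ with
\[
p_2=0,\qquad |p_j-p_{j-1}|\le2\rho,\qquad |p_{L-1}|=2+a .
\]
H\"older continuity gives $L\le K\rho^{-q}$. Put $p_1=0$.

Choose a smooth function $\beta_1$, supported in $B_{2+4a}$ and equal to $\Lambda-|z|^2$ on $B_{2+3a}$. Choose a smooth function $\beta$ on $\RR^N$, supported in $|z|<7$ and equal to $50-|z|^2$ for $|z|\le6$. Define
\[
V_0=V_L=0,\qquad V_1=\rho^{q-2}\beta_1,\qquad
V_j(z)=\rho^{q-2}\beta\Big(\frac{z-p_j}{\rho}\Big)\quad(2\le j<L).
\]
With $\alpha=\rho^{q-3-k}$, set
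\[
h_j=\alpha(e_{d+1}+\dots+e_{d+j}),\qquad h=h_L,\qquad
\psi=\alpha^{-1}\sum_{j=1}^L(V_{j-1}-V_j)\,e_{d+j}\ \text{ outside } B .
\]
Then $\<h_j,\psi\>=-V_j$ outside $B$. The supports of the $V_j$ have bounded overlap, so $|\psi|_k\le K\rho$ there, and $\sup_x|\psi(0)|\le K\rho^{k+1}$. By \eqref{eq:RS}, $\sup_x|h_j|\le K\alpha\sqrt L\le K\rho^{k+1/2}$.

Since $L\le K\rho^{-N}$, the ball $B$ contains disjoint balls of radius $\rho/K$ with centers $w_0,\dots,w_L$. Using one bump function in each, define $\psi$ on $B$ so that it equals $h_j/\eps$ near $w_j$ for $j\ge1$, and equals $(h-\psi(0))/\eps$ near $w_0$. Then $|\psi|_k\le K\rho^{1/2}$, so (1), (2) and the conclusions of Step 1 hold for small $\rho$.

For $2\le j<L$, let $X_j$ be the closed ball of radius $3\rho$ about $p_j$. On this ball, $|\nabla A|\le K\rho^{q-2}$ and $\nabla V_j=-2\rho^{q-4}(z-p_j)$. On its boundary, $(z-p_{j-1})\cdot(z-p_j)\ge3\rho^2$. Also $\nabla A=0$ on $X_2$ for small $\rho$. We can thus fix $\rho$ so that $X_{L-1}\subset\mathcal O$ and the following hold.
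\begin{itemize}
\item[(a)] Both $A+V_{j-1}$ and $A+V_j$ are positive on $X_j$, and their gradients point strictly inward on $\partial X_j$.
\item[(b)] $(z-p_j)\cdot\nabla(A+V_j)<0$ for $\rho/2\le|z-p_j|\le3\rho$.
\end{itemize}

\smallskip
\emph{Step 3: the auxiliary particles.} For $1\le j\le L$, start a particle of mass $m_j$ at $(0,w_j)$. Its position never changes, because the unit is constant near $w_j$. Let $c_j$ be its weight and put $\pi_j=m_jc_j/\eps$. For $t\ge T$ the residual in the new coordinates is $h_L-\sum_j\pi_jh_j$. Hence
\begin{equation}\label{eq:pi}
g_t=A+E_t+\sum_j\pi_jV_j\ \text{ on }B_3,\qquad
\dot\pi_j=m_j\frac{\alpha^2}{\eps^2}\Big(j-\sum_i\min(i,j)\,\pi_i\Big).
\end{equation}

We choose the masses one at a time. Suppose that $m_1,\dots,m_{J-1}>0$ are fixed, $m_J>0$ is small, and the remaining masses are zero. Let $u_j$ be the coordinate vectors of $\RR^J$, with $u_0=0$. The matrix $(\min(i,j))$ is positive definite, so the linear system in \eqref{eq:pi} has positive decay rates, and its equilibrium is $u_J$. At $m_J=0$ the matrix of this system has a simple zero eigenvalue, with right eigenvector $u_{J-1}-u_J$ and left eigenvector $u_J$, while the other rates remain positive. Since $\pi_J(T)=O(m_J)$, continuity of the spectral projection gives, as $m_J\to0$,
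\begin{equation}\label{eq:slow}
\pi(t)=(1-\vartheta_t)u_J+\vartheta_t\big(u_{J-1}+o(1)\big)+O(e^{-\lambda t}),\qquad
\vartheta_t=e^{-\omega(t-T)}.
\end{equation}
Here $\omega>0$ is the slow rate, and the $o(1)$ term does not depend on $t$. The last term, with a possibly smaller $\lambda>0$, is uniform in small $m_J$. It follows that, in $C^1(B_3)$,
\begin{equation}\label{eq:move}
g_t=A+(1-\vartheta_t)V_J+\vartheta_t\big(V_{J-1}+o(1)\big)+O(e^{-\lambda t}).
\end{equation}
By induction on $J$, small masses also ensure that $\sup_t\sum_j|\pi_j(t)|<2$. To see this, use \eqref{eq:slow} after a large fixed time, and continuous dependence on $m_J$ before it.

\smallskip
\emph{Step 4: moving the probe.} We show that, for $1\le J<L$ and $m_J$ small enough,
\begin{equation}\label{eq:claim}
C_t\to+\infty,\qquad\limsup_{t\to\infty}|Z_t-p_J|<\rho .
\end{equation}

Let $J=1$. By \eqref{eq:pi}, the negative part of $\pi_1$ is $O(m_1)$ and vanishes after a time $T+O(1)$. We absorb its contribution into $E_t$, which keeps the integral in \eqref{eq:err} below $a$. On $B_{2+3a}$ we then have
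\[
g_t=A+b(t)(\Lambda-|z|^2)+E_t,\qquad b(t)\ge0,\qquad b(t)\to\rho^{q-2}.
\]
As long as the probe stays in this ball, $C_t\ge-K_0+(\Lambda-9)\int_T^tb$. The negative part of $C_t$ therefore satisfies $\int b\,C_t^-\,dt\le K_0^2/(\Lambda-9)=a/6$. When $|Z_t|\ge2$ we have
\[
\frac{d}{dt}|Z_t|\le6b\,C_t^-+|C_t|\,\|E_t\|_{C^1},
\]
and the right-hand side has integral less than $2a$. So the probe never leaves $B_{2+3a}$, and $C_t\to+\infty$. Once $C_t>0$, the inequality $z\cdot\nabla A\le0$ gives $\frac{d}{dt}|Z_t|\le C_t(-2b|Z_t|+\|E_t\|_{C^1})$, whence $Z_t\to0=p_1$.

Let $2\le J<L$. By (a) and \eqref{eq:move}, there is a time $S$ such that, for $t\ge S$ and all small $m_J$, the function $g_t$ is bounded below by a positive constant on $X_J$ and its gradient points strictly inward on $\partial X_J$. By the induction hypothesis, we can enlarge $S$ so that $C_S>0$ and $|Z_S-p_{J-1}|<\rho$ when $m_J=0$. These inequalities persist for small $m_J$. The probe is then trapped in $X_J$, and $C_t\to+\infty$. Since $g_t\to A+V_J$, property (b) gives \eqref{eq:claim}.

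Finally, let $J=L$. On $X_{L-1}$, \eqref{eq:move} reads
\[
g_t=\vartheta_t\big(V_{L-1}+o(1)\big)+O(e^{-\lambda t}).
\]
For small $m_L$ the first term is positive, and its gradient points inward where $|z-p_{L-1}|\ge\rho$. Take $S$ so large that the total effect of the second term on the probe after time $S$ is less than $\min(1,\rho)$. As before, we can arrange that $C_S>1$ and $|Z_S-p_{L-1}|<\rho$ for small $m_L$. The weight then stays positive and the probe stays in $X_{L-1}\subset\mathcal O$. Its speed decays exponentially, so it converges.

The auxiliary particles also converge, because $\pi(t)\to u_L$, and the vectors $h_j$ span the new coordinates. The enlarged system is therefore settled. We have $\sum_jm_j|c_j|<2\eps$, and the masses $m_j$ can be taken as small as we wish. By Lemma~\ref{lem:stab} and continuous dependence on bounded time intervals, we may now give the probe a small positive mass. The system remains settled, and all trajectories change by arbitrarily little, uniformly in time. This gives (3).
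\end{proof}

\subsection{Convergence to a non-optimal limit}

Start from the unit $Ae_0$, the target $e_0$, and no particles. This system is settled, with $d=0$. Apply Lemma~\ref{lem:add} for $l=1,2,\dots$, with $\eps=2^{-l}$, a dense sequence of points $y_l$, and pairwise disjoint balls $B^{(l)}$ outside $B_3$. The units converge in $|\cdot|_k$ to a unit $\hat\varphi$. By (2), the targets converge uniformly to
\[
f=\hat\varphi(0)+\sum_l2^{-l}\hat\varphi(w_0^{(l)}).
\]
Thus $f$ is represented by a finite measure, and $\min\mathcal E=0$. By (1), a function orthogonal to every $\hat\varphi(z)$ is orthogonal to $e_1,e_2,\dots$, and testing it against $\hat\varphi(0)$ shows that it vanishes. So the unit is discriminating.

By (3), each trajectory converges uniformly on $[0,\infty)$ as $l\to\infty$. Moreover, the particles introduced at stage $l$ satisfy $\sum_im_i(1+|c_i(t)|)\le K2^{-l}$ at all times and at all later stages. We can therefore pass to the limit in the integral form of \eqref{eq:char}--\eqref{eq:closure}. We obtain the solution $\mu_t$ for a finite initial measure whose support is $\{0\}\times\hat D$.

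Each limiting trajectory is a uniform limit of trajectories that converge in $\RR\times\mathcal O$, so it converges as $t\to\infty$ to a point of $\RR\times\overline{\mathcal O}$. Together with the summable bound above, this gives $\mu_t\to\mu^*$ in $W_1$. Since $A=0$ on $\overline{\mathcal O}$, we have $\<f-f[\mu^*],e_0\>=1$. After normalizing the mass, we arrive at:

\begin{proposition}[Failure without the Sard condition]
For every $k\ge2$ there are a flat torus $\hat D$, a discriminating unit on $S^1\times\hat D$ whose $z$-derivatives up to order $k$ are jointly continuous, a target $f=\int_{\hat D}\hat\varphi(\cdot,z)\,\gamma(dz)$ with $\gamma$ finite, and a probability measure $\muin$ with support $\{0\}\times\hat D$, such that
\[
\mu_t\to\mu^*\ \text{ in } W_1\qquad\text{and}\qquad\mathcal E[\mu^*]>0=\min\mathcal E .
\]
\end{proposition}

\end{document}
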